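# Private and Representative k-Center: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Private Representative k-Center asks for a summary of $n$ points by at most $k$ centers in which (a) every demographic group supplies a number of centers within a prescribed range and (b) every center represents at least $L$ points. Angelidakis, Kurpisz, Sering, and Zenklusen (2022) gave a 15-approximation with running time $O(nk^2+k^5)$. We give a short, self-contained proof of their theorem. Our algorithm

(i) assigns points to centers without any flow or matching computation,
(ii) builds one greedy forest for each guess of the radius, and
(iii) achieves ratio $13+\varepsilon$ in time $O((nk+k^3)\log 2k)$ for every fixed $\varepsilon>0$.

## 1. Introduction

A common way to summarize a large data set is to cluster it and keep only the centers. Such a summary can mislead in two ways:

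(a) a demographic group may receive too few or too many centers, and

(b) a center that stands for a handful of points may appear next to one that stands for half of the data.

For the k-Center objective, both problems can be addressed at once, with a constant approximation factor and in time linear in the number of points. The known proof is long, mainly because of the machinery needed for the running time. This paper shows that most of that machinery can be avoided. We first recall the model and the work leading to it.

### 1.1. Towards a simple algorithm for both constraints

The k-Center problem has classical 2-approximations (Gonzalez, 1985; Hochbaum and Shmoys, 1986). To address (a), Kleindessner, Awasthi, and Morgenstern (2019) prescribed the number of centers from each group. Jones, Nguyen, and Nguyen (2020; 2022) obtained 3-approximations in time $O(nk)$, first for exact quotas and then for ranges. To address (b), Aggarwal, Panigrahy, Feder, Thomas, Kenthapadi, Khuller, and Zhu (2010) and Rösner and Schmidt (2018) imposed a minimum cluster size, known as a privacy constraint. Angelidakis, Kurpisz, Sering, and Zenklusen (2022) combined the two requirements as follows.

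**Definition 1.1** (Priv-Rep-kC). The input consists of a metric space $(X,d)$ on $n$ points, a partition of $X$ into color classes $X_1,\dots,X_\gamma$, and nonnegative integers $k$, $L$, and $a_i\le b_i$ for $i\in[\gamma]$. The task is to choose $C\subseteq X$ and $\phi\colon X\to C$ so as to minimize the *radius* $\max_{x\in X}d(x,\phi(x))$, subject to

1. $|C|\le k$,
2. $a_i\le |C\cap X_i|\le b_i$ for all $i\in[\gamma]$, and
3. $|\phi^{-1}(c)|\ge L$ for all $c\in C$.

Their main theorem (Theorem 1.2 there) is a 15-approximation for this problem in time $O(nk^2+k^5)$. We know of no other proof of it.

### 1.2. Our results

We prove their theorem in a slightly stronger form.

**Theorem 1.2.** *For every fixed $\varepsilon>0$, Priv-Rep-kC has a deterministic $(13+\varepsilon)$-approximation with running time $O((nk+k^3)\log 2k)$. In particular, taking $\varepsilon=2$, it has a 15-approximation with running time $O(nk^2+k^5)$.*

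**What becomes simpler.** Let $r$ be the optimal radius. The original proof starts from provisional centers that are more than $2r$ apart. These compete for points, so giving $L$ points to each of them is a flow problem. Solving it optimally for $k$ nested sets of centers, in time linear in $n$, takes bucketed edge lists, a flow maintained under edge insertions and deletions, and an amortized analysis (their Appendix B). The proof then enumerates up to $k^2$ forests through Kruskal's algorithm, processes them in batches, and uses a further procedure to select among the results (their Appendices C–E). Three observations let us do without these parts.

(i) If provisional centers are more than $4r$ apart, then nearest-center assignment already gives each of them an entire optimal cluster. No flow is needed.

(ii) The larger separation need not hurt the ratio. Choosing the provisional centers by growing trees outward keeps tree edges of length at most $5r$. The optimal cluster from (i) then pays for any points sent along the edge to the parent.

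(iii) Each guess of $r$ yields a single forest, and a binary search over $O(k^2)$ explicit guesses is accurate enough.

**What is borrowed.** We keep the framework of Angelidakis et al. (2022): backbones and their realizations, the transfer of remainders modulo $L$, the use of Hall's theorem, and the choice of centers by a flow with $k$ candidates per provisional center. Choosing representative centers by flows goes back to Jones, Nguyen, and Nguyen (2020), and testing a guessed radius to Hochbaum and Shmoys (1986).

Growing a tree of well-separated points and passing leftovers towards its root is the method of Khuller and Sussmann (2000) for Capacitated k-Center; see also the tree rounding of An, Bhaskara, Chekuri, Gupta, Madan, and Svensson (2015). Ding, Hu, Huang, and Li (2017) use such a tree for clusters with lower bounds, together with disjoint neighborhoods and a Hall argument, though without colors. Their tree consists of points known to have $L$ neighbors within distance $r$, and identifying those points directly takes quadratic time. Separation $4r$ lets us use arbitrary points instead.

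### 1.3. Basic terminology and notation

We write $B(x,r)=\{y\in X: d(x,y)\le r\}$ and $d(x,T)=\min_{q\in T}d(x,q)$. An *$r$-clustering* is a pair $(C,\phi)$ with $|C|\le k$ and radius at most $r$. It is *private* if it satisfies condition 3, and $C$ is *representative* if it satisfies condition 2. Distance evaluations and arithmetic operations take constant time.

As in the original theorem, the instance is assumed to be feasible; in particular $\sum_i a_i\le k$. Its optimal radius is $r^*$. We assume $L\ge1$. This loses nothing, because assigning each center to itself turns a solution for $L=0$ into one for $L=1$ without increasing the radius.

Besides Hall's theorem and augmenting paths for matchings, we use two standard facts.

**Fact 1.3** (Gonzalez, 1985). *In time $O(nk)$ one can find $P\subseteq X$ with $|P|\le k$ such that $\max_{x\in X} d(x,P)$ is at most twice its minimum over all sets of at most $k$ points.*

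**Fact 1.4** (see Kleinberg and Tardos, 2006, Sections 7.1 and 7.7). *Consider a network with $m$ arcs and nonnegative integer lower and upper bounds on the arcs, where the lower bounds sum to $D\ge1$. In time $O(mD)$ one can find an integral circulation within the bounds or determine that none exists.*

Fact 1.4 is the Ford–Fulkerson algorithm, applied after the usual reduction to a maximum flow of value at most $D$.

## 2. Overview of our approach

We first ignore the colors and partition $X$ into parts of small radius. A part with at least $jL$ points can support $j$ centers. We then look for representative centers that these parts can support. The next two definitions adapt those of Angelidakis et al. (2022).

**Definition 2.1** (backbone). A *$\rho$-backbone* is a set $\Pi\subseteq X$ of at most $k$ *anchors* together with a partition $(Z_q)_{q\in\Pi}$ of $X$ such that $Z_q\subseteq B(q,\rho)$ and $|Z_q|\ge L$ for all $q\in\Pi$. We write $\eta_q=\lfloor |Z_q|/L\rfloor$.

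**Definition 2.2** (realization). A *$\Delta$-realization* of a backbone is a pair $(C,\psi)$, with $C\subseteq X$, $|C|\le k$, and $\psi\colon C\to\Pi$, such that

(i) $d(c,\psi(c))\le\Delta$ for all $c\in C$, and

(ii) $1\le|\psi^{-1}(q)|\le\eta_q$ for all $q\in\Pi$.

It is *representative* if $C$ is.

**Observation 2.3.** *From a $\Delta$-realization $(C,\psi)$ of a $\rho$-backbone one obtains, in time $O(n)$, a private $(\rho+\Delta)$-clustering with centers $C$.*

*Proof.* For each anchor $q$, give $L$ points of $Z_q$ to each center in $\psi^{-1}(q)$, and give the rest of $Z_q$ to any one of these centers. This is possible by (ii). The radius bound follows from (i) and the triangle inequality. □

The algorithm has three ingredients. The first builds a backbone for a guessed radius.

**Theorem 2.4.** *There is an $O(nk)$-time procedure that, given $r\ge0$, either fails or returns a $7r$-backbone. If $(C,\phi)$ is any private $r$-clustering, then the procedure does not fail, and its backbone has a $6r$-realization with center set $C$.*

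The second finds centers for a given backbone.

**Lemma 2.5.** *Given a backbone and $\Delta\ge0$, one can find a representative $\Delta$-realization, or determine that none exists, in time $O(nk+k^3)$.*

The third supplies the guesses.

**Lemma 2.6.** *For fixed $\delta>0$, one can compute in time $O(nk+k^2\log 2k)$ a sorted list of $O(k^2)$ nonnegative numbers, one of which lies in $[r^*,(1+\delta)r^*]$.*

**Algorithm 1** Testing a radius $r$.

1. Compute a $7r$-backbone by Theorem 2.4. If that procedure fails, **fail**.
2. Compute a representative $6r$-realization by Lemma 2.5. If there is none, **fail**.
3. **Return** the clustering given by Observation 2.3.

*Proof of Theorem 1.2.* Algorithm 1 takes time $O(nk+k^3)$. Whenever it succeeds, it returns a feasible solution of radius at most $13r$. It succeeds for every $r\ge r^*$, by Theorem 2.4 applied to an optimal solution.

Let $r_1<\dots<r_m$ be the list from Lemma 2.6 for $\delta=\varepsilon/13$. The test succeeds at $r_m$, since $r_m\ge r^*$. Starting from $\ell=0$ and $h=m$, run a binary search with the invariant that the test succeeds at $r_h$ and, unless $\ell=0$, fails at $r_\ell$. This does not require the test to be monotone in $r$.

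After $O(\log 2k)$ tests we have $h=\ell+1$. Failure occurs only below $r^*$, so all entries before $r_h$ are smaller than $r^*$. Hence $r_h\le(1+\delta)r^*$, and the solution found at $r_h$ has radius at most $(13+\varepsilon)r^*$. The total time is $O((nk+k^3)\log 2k)$. □

**Organization of remaining sections.** Sections 3, 4, and 5 prove Theorem 2.4, Lemma 2.5, and Lemma 2.6, respectively.

## 3. Growing a good backbone

Algorithm 2 is the procedure of Theorem 2.4. We identify a tree with its set of vertices, which are its anchors.

**Algorithm 2** Building a backbone for radius $r$.

1. *Grow.* Set $U=X$. While $U\neq\emptyset$:
   - Start a new tree $T$ with an arbitrary point of $U$ as its root.
   - While some $q\in U$ has $4r<d(q,T)\le5r$, add $q$ to $T$ as a child of its nearest anchor in $T$.
   - Assign each $x\in U$ with $d(x,T)\le4r$ to its nearest anchor in $T$, and remove these points from $U$. Ties are broken arbitrarily.

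   The *cell* $V_q$ is the set of points assigned to $q$, and its *core* is $K_q=V_q\cap B(q,2r)$.
2. *Check.* **Fail** if there are more than $k$ anchors or some core has fewer than $L$ points.
3. *Transfer.* Set $Z_q=V_q$ for all anchors $q$. For each non-root anchor $q$, in reverse order of creation, move $|Z_q|\bmod L$ points of $K_q$ from $Z_q$ to $Z_{\mathrm{parent}(q)}$.
4. **Return** the anchors and the sets $Z_q$.

For a set $W$ of anchors, let $V(W)=\bigcup_{q\in W}V_q$. We call $V(T)$ the *region* of the tree $T$. The cells partition $X$, and so do the regions.

**Lemma 3.1.** *Algorithm 2 can be implemented in time $O(nk)$. Unless it fails, it returns a $7r$-backbone in which $L$ divides $|Z_q|$ for every non-root anchor $q$.*

*Proof.* Maintain for each point of $U$ its nearest anchor in the current tree, and fail as soon as a $(k+1)$-st anchor appears. All steps then take $O(n)$ time per anchor.

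When $q$ is processed in step 3, the set $Z_q$ has so far only gained points. It therefore contains $K_q$, which has at least $L$ points. So the move is possible and leaves a positive multiple of $L$ points in $Z_q$. The children of $q$ were processed earlier, so $Z_q$ does not change again. A root loses no points and so also keeps at least $L$.

Finally, a point of $Z_q$ either lies in $V_q\subseteq B(q,4r)$ or comes from the core of a child of $q$. In the second case it is within $2r+5r$ of $q$. □

For the rest of this section, fix a private $r$-clustering $(C,\phi)$. Let $O(c)=\phi^{-1}(c)$ be the cluster of $c\in C$, and for an anchor $q$ let $c_q=\phi(q)$. The next lemma shows that every core contains a whole cluster.

**Lemma 3.2.** *After step 1, the following hold.*

(i) *For every $c\in C$, the cluster $O(c)$ lies in the same region as $c$.*

(ii) *For every anchor $q$, we have $O(c_q)\subseteq K_q$.*

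*Consequently the centers $c_q$ are distinct, and Algorithm 2 does not fail.*

*Proof.* When a tree $T$ is finished, the points of its region are within $4r$ of $T$, while the points left in $U$ are more than $5r$ from $T$. Points in different regions are thus more than $r$ apart, which gives (i).

Let $q\in T$ and $x\in O(c_q)$. Since $q$ also lies in $O(c_q)$, we have $d(x,q)\le2r$, and $x\in V(T)$ by (i). Every other anchor of $T$ is more than $4r$ from $q$, and hence more than $2r$ from $x$. So $x$ is assigned to $q$, which gives (ii).

The cores are disjoint, so the centers $c_q$ are distinct. Hence there are at most $|C|\le k$ anchors. Moreover, $|K_q|\ge|O(c_q)|\ge L$. □

*Proof of Theorem 2.4.* By Lemmas 3.1 and 3.2, it remains to construct $\psi$. We do this for the centers in one region $V(T)$ at a time. Give each $q\in T$ exactly $\eta_q$ *slots*, and join $c\in C\cap V(T)$ to all slots of $q$ whenever $d(c,q)\le6r$. We need a matching that covers all these centers and at least one slot of each anchor in $T$.

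We first verify Hall's condition for the centers. Let $S\subseteq C\cap V(T)$, and let $W$ be the set of anchors of $T$ within $6r$ of some center in $S$. Let $E\subseteq W$ consist of the anchors that have a parent outside $W$. Then $V(W)$ contains the following clusters.

- *The cluster $O(c)$ for each $c\in S$.* By Lemma 3.2(i), each of its points lies in the cell of an anchor of $T$, and that anchor is within $r+4r$ of $c$.
- *The cluster $O(c_q)$ for each $q\in E$*, by Lemma 3.2(ii). Here $c_q\notin S$, because $c_q$ is within $r+5r$ of the parent of $q$, which is not in $W$.

These are $|S|+|E|$ distinct clusters, so $|V(W)|\ge L(|S|+|E|)$. During step 3, the sum $\sum_{q\in W}|Z_q|$ decreases only when an anchor of $E$ is processed, and then by less than $L$. At the end, therefore,
$$\sum_{q\in W}|Z_q|\ \ge\ |V(W)|-L|E|\ \ge\ L|S|.$$
Every term of this sum is divisible by $L$, except possibly that of the root of $T$. Hence the number of slots adjacent to $S$ is
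$$\sum_{q\in W}\eta_q=\Big\lfloor \frac1L\sum_{q\in W}|Z_q|\Big\rfloor\ \ge\ |S|.$$
By Hall's theorem, every maximum matching covers $C\cap V(T)$.

To cover the anchors as well, we use a standard argument (cf. Mendelsohn and Dulmage, 1958). For each $q\in T$, pair $c_q$ with one slot of $q$. This is a matching, since $d(c_q,q)\le r$ and, by Lemma 3.2, the centers $c_q$ are distinct and lie in $V(T)$. Enlarge it to a maximum matching along augmenting paths. Augmentation never uncovers a vertex, so every anchor keeps a matched slot. Define $\psi(c)$ to be the anchor whose slot is matched to $c$. □

## 4. Realizing a backbone fast

Finding a representative realization is a circulation problem. To keep the network small, we first restrict each anchor to at most $k$ candidate centers. This is a fixed-radius version of the pruning of Angelidakis et al. (2022, Appendix D).

*Proof of Lemma 2.5.* For each anchor $q$, build a set $Y_q\subseteq B(q,\Delta)$ in two rounds.

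1. For each color $i$, take $a_i$ points of $X_i\cap B(q,\Delta)$, or all of them if there are fewer.
2. Scan the rest of $B(q,\Delta)$, adding a point of color $i$ whenever $|Y_q|<k$ and $|Y_q\cap X_i|<b_i$.

This takes time $O(nk)$ in total and ensures $|Y_q|\le k$ and $|Y_q\cap X_i|\le b_i$.

We claim that if a representative $\Delta$-realization exists, then there is one with $c\in Y_{\psi(c)}$ for all $c\in C$. Choose one with the fewest centers violating this condition. Suppose that $c\in C\cap X_i$ violates it, and let $q=\psi(c)$.

- If $Y_q\cap X_i$ contains a point outside $C$, let $y$ be such a point.
- Otherwise $b_i\ge|C\cap X_i|>|Y_q\cap X_i|\ge a_i$, where the last inequality holds because round 1 left out $c$. So round 2 can have skipped $c$ only because $|Y_q|=k$. Now $|C|\le|Y_q|$, and $C$ has more points of color $i$ than $Y_q$. Hence some other color $j$ satisfies $|C\cap X_j|<|Y_q\cap X_j|\le b_j$. Let $y\in(Y_q\cap X_j)\setminus C$.

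In both cases, replacing $c$ by $y$ and setting $\psi(y)=q$ gives a representative $\Delta$-realization with fewer violations. This contradiction proves the claim.

Now form a network with nodes $s$ and $t$, and separate nodes for the colors, the points of $Y=\bigcup_qY_q$, and the anchors. Its arcs are as follows.

| Arc | Present for | Bounds |
|---|---|---|
| $s\to i$ | $i\in[\gamma]$ | $[a_i,b_i]$ |
| $i\to y$ | $y\in Y\cap X_i$ | $[0,1]$ |
| $y\to q$ | $q\in\Pi,\ y\in Y_q$ | $[0,1]$ |
| $q\to t$ | $q\in\Pi$ | $[1,\eta_q]$ |
| $t\to s$ | always | $[0,k]$ |

Read a unit of flow on $y\to q$ as saying that $y\in C$ and $\psi(y)=q$. The integral circulations are then exactly the realizations described in the claim. The network has $O(\gamma+k^2)=O(n+k^2)$ arcs, and its lower bounds sum to $\sum_ia_i+|\Pi|\le2k$. Fact 1.4 gives the running time $O(nk+k^3)$. □

## 5. Listing candidate radii

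The optimal radius is a distance between two input points, but there are too many such distances to list. We approximate them using the points found by Gonzalez' algorithm.

*Proof of Lemma 2.6.* Compute $P$ by Fact 1.3 and let $R=\max_{x\in X}d(x,P)$. An optimal solution has at most $k$ centers, so $R\le2r^*$. Set $M=\lceil2/\delta\rceil$, and list in increasing order the distinct nonnegative numbers of the form
$$d(p,p')+\frac{jR}{M},\qquad p,p'\in P,\quad j\in\{-2M,\dots,2M\},$$
where $p=p'$ is allowed. There are $O(k^2)$ of them, so this takes the stated time.

Write $r^*=d(x,x')$ with $x,x'\in X$, and let $p,p'\in P$ be nearest to $x$ and $x'$, respectively. Then $|r^*-d(p,p')|\le2R$. For this pair, the numbers above run from $d(p,p')-2R$ to $d(p,p')+2R$ in steps of $R/M$. One of them therefore lies in $[r^*,r^*+R/M]\subseteq[r^*,(1+\delta)r^*]$. □
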